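\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{times}

\newcommand{\spin}{\{-1,+1\}}
\newcommand{\scO}{\mathcal{O}}
\newcommand{\scC}{\mathcal{C}}
\newcommand{\Path}{\mathrm{Path}}
\newcommand{\visit}{\textsc{visit}}
\newcommand{\blocks}{\textsc{blocks}}
\newcommand{\bcc}{\textsc{bcc}}
\newcommand{\cccc}{\textsc{cccc}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{remark}{Remark}

\title{{\bf A Short Proof of the Circuit Covering Bound\\
for Link Classification in Signed Networks}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Cesa-Bianchi, Gentile, Vitale and Zappella proved that, on any signed graph
$G=(V,E)$ and for $3<\rho\le|E|/|V|$, an efficient learner can query
$3|E|/\rho$ edge signs and predict the others with
$\scO\bigl(\Delta_2\,\rho^{3/2}\sqrt{|V|}\bigr)$ mistakes, where $\Delta_2$ is
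the two-correlation clustering index. We give a short proof of this result: list
the edges as a depth-first visit meets them, cut the list into about $\sqrt{|V|}$
equal blocks, and query the depth-first forest plus one edge per pair of blocks.
The resulting learner needs $2|E|/\rho$ queries, makes at most
$10\,\Delta_2\,\rho\sqrt{|V|}$ mistakes, and runs in linear time.
\end{abstract}

\section{Introduction}
In a signed network each link is either friendly or hostile, and link
classification asks for the signs that have not been observed. Social balance
theory \cite{ch56} suggests what to expect: the nodes should split into two camps,
with mostly positive links inside each camp and mostly negative links across. The
number $\Delta_2$ of links that contradict the best such split is therefore a
natural yardstick for the mistakes of a classifier.

The first active learner with a guarantee of this kind on every signed graph is
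due to Cesa-Bianchi, Gentile, Vitale and Zappella. Their main result
\cite[Theorem~9]{cgvz12} states that, for $3<\rho\le|E|/|V|$, a learner called
\cccc\ makes $\scO\bigl(\Delta_2\,\rho^{3/2}\sqrt{|V|}\bigr)$ mistakes on a test
set at least $(\rho-3)/3$ times as large as its query set. The stated running
time is $\scO\bigl(|E|\sqrt{|V|}\ln|V|\bigr)$. Each test edge is predicted from a
circuit whose other edges are queried, and the difficulty is to keep any one edge
from lying on too many circuits. To this end \cccc\ repeatedly finds a subtree
with a large boundary, groups the boundary edges into sheaves, and deletes the
subtree. The analysis takes four lemmas and balances three kinds of load.

Later work of the same authors \cite{cgvz12b} queries one edge between each pair
of subtrees in a tree decomposition, but its bounds concern randomly flipped
signs. Related constructions appear outside learning theory. Cutting a tour of a
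tree into chunks, and tabulating which pairs of chunks are joined by an edge, is
a tool of dynamic connectivity \cite{kkpt16} that goes back to Frederickson
\cite{fre85}. Parter and Yogev \cite{py19} build cycle covers from blocks of
consecutive nodes of a tree traversal, observing that a tree edge serves at most
two blocks. Finally, although it was not written with signed graphs in mind, the
greedy spanner of Kyng, Meierhans and Z\"ocklein \cite{kmz24} can be retuned to
give $\scO(\Delta_2\,\rho\ln|V|)$ mistakes with $\scO(|E|/\rho)$ queries. That
mistake bound is better than ours. It relies, however, on the Moore bound for
graphs of large girth, and on one distance computation per edge in a changing
graph. With breadth-first search this costs $\scO(|E||V|)$ time, and the fast
version in \cite{kmz24} rests on a dynamic all-pairs shortest paths data
structure.

In this paper we obtain all the guarantees of \cite[Theorem~9]{cgvz12}, together
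with the running time, from the fact that a depth-first visit meets every edge
twice. No outside result is used. From \cite{cgvz12} we keep the prediction by
circuits, rule~(\ref{e:rule}) below, and the splitting of $E$ into batches. The
double traversal of tree edges also occurs in Lemma~11 there, and earlier in node
classification \cite{hlp08}. Our contribution is to cut into blocks, in the
spirit of \cite{kkpt16,py19}, a single list containing both the tree edges and
the edges to be predicted. The length of a block then bounds every load at once.
Subtree extraction, sheaves and the separate load estimates all disappear, and
the mistake bound improves by a factor of $\sqrt{\rho}$.

\section{Preliminaries}\label{s:prel}
Let $G=(V,E)$ be a simple undirected graph, not necessarily connected, with $n$
nodes and $m$ edges. Each edge $(i,j)$ carries a hidden label $Y_{i,j}\in\spin$.
The \textsl{two-correlation clustering index} is
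\[
\Delta_2(Y)=\min_{x\in\spin^V}\bigl|\{(i,j)\in E \,:\, Y_{i,j}\neq x_ix_j\}\bigr|~.
\]
We fix a minimizer $x$ and, following \cite{cgvz12}, refer to the $\Delta_2(Y)$
edges it violates as \textsl{$\delta$-edges}. An active learner sees $G$, selects
$Q$ edges, receives their labels, and predicts the labels of the other $m-Q$
edges, the \textsl{test edges}.

Our learner predicts a test edge $(i,j)$ by multiplying the labels along a walk
of queried edges from $i$ to $j$. This walk and the test edge form a
\textsl{circuit}, which need not be simple. We write $\scC(G)$ for the family of
these circuits, so that $|\scC(G)|=m-Q$. The \textsl{load} of an edge is the
number of circuits in $\scC(G)$ containing it. If the circuit of $(i,j)$ has no
$\delta$-edge, then the product telescopes to $x_ix_j=Y_{i,j}$ and the prediction
is right. Hence the number $M$ of mistakes satisfies
\begin{equation}\label{e:load}
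M\le\Delta_2(Y)\times(\text{maximum load})~.
\end{equation}
For nodes $i,j$ in the same tree of a forest $T$, we let $\Path_T(i,j)$ be the
path joining them and $\pi_T(i,j)$ the product of its labels, with
$\pi_T(i,i)=1$.

\section{Block covering and active learning}\label{s:active}
We begin with a procedure that handles any edge set $F\subseteq E$ with at most
$2n$ queries. The learner then applies it to batches of suitable size. Proofs are
collected in Appendix~\ref{a:proofs}.

\subsection{A single batch}
Run a depth-first visit of $(V,F)$, one connected component after another, and
let $T$ be the resulting spanning forest. While at node $i$, the visit writes
down the ordered pair $(i,j)$ for each incident edge of $F$ as it examines that
edge. The edge to the parent of $i$ is written last, on the way back (see \visit\
in Figure~\ref{f:alg}). We call the resulting list the \textsl{trace}. It has
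three evident properties.
\begin{itemize}
\item[(a)] Every edge of $F$ is written exactly twice, as $(i,j)$ and as $(j,i)$.
\item[(b)] The entries of each connected component are consecutive.
\item[(c)] If entries $(i,j)$ and $(i',j')$ belong to the same component, then
every edge of $\Path_T(i,i')$ is written between them, ends included. Indeed,
between these two moments the visit walks in $T$ from one of $i,i'$ to the other,
writing each edge it crosses.
\end{itemize}

Procedure \blocks\ cuts the trace into at most $k=\lceil\sqrt n\,\rceil$
\textsl{blocks}, each made of at most $\lceil 2|F|/k\rceil$ consecutive entries.
We name each edge of $F\setminus T$ after its first entry $(i,j)$, and say that
it has \textsl{type} $(A,B)$ if $(i,j)$ lies in block $A$ and $(j,i)$ lies in
block $B$. The procedure queries $T$, and one edge of each type $(A,B)$ that
occurs with $A\ne B$.

A test edge $(i,j)$ of type $(A,A)$ is predicted by $\pi_T(i,j)$. A test edge
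$(i,j)$ of any other type is predicted through the queried edge $(i',j')$ of the
same type:
\begin{equation}\label{e:rule}
\widehat Y_{i,j}=\pi_T(i,i')\cdot Y_{i',j'}\cdot\pi_T(j',j)~.
\end{equation}
Figure~\ref{f:example} shows an example. The point of the construction is that a
circuit never leaves the blocks in which its test edge is written. A
$\delta$-edge can thus spoil only the predictions in its own two blocks.

\begin{lemma}\label{l:blocks}
For every $F\subseteq E$, the predictions of $\blocks(F)$ are well defined, at
most $2n$ edges are queried, and every edge has load at most
$2\bigl\lceil 2|F|/\sqrt n\,\bigr\rceil$. Time and space are $\scO(n+|F|)$.
\end{lemma}

\begin{figure}[t]
\hrule
\begin{tabbing}
\hspace{.3in}\=\hspace{.25in}\=\hspace{.25in}\=\kill
$\visit(i)$\\
{\tt 1.}\> Mark $i$\\
{\tt 2.}\> \textbf{For each} neighbor $j$ of $i$ in $(V,F)$, other than the parent of $i$\\
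{\tt 3.}\>\> write $(i,j)$\\
{\tt 4.}\>\> \textbf{If} $j$ is unmarked: make $j$ a child of $i$ in $T$;\ $\visit(j)$;\ write $(j,i)$\\[2mm]
$\blocks(F)$\\
{\tt 1.}\> \textbf{For each} $i\in V$: \textbf{if} $i$ is still unmarked, $\visit(i)$\\
{\tt 2.}\> Cut the trace after every $\lceil 2|F|/k\rceil$ entries, where $k=\lceil\sqrt n\,\rceil$\\
{\tt 3.}\> Query $T$, and one edge of each occurring type $(A,B)$ with $A\neq B$\\
{\tt 4.}\> Predict test edges $(i,j)$ of type $(A,A)$ by $\pi_T(i,j)$, the others by (\ref{e:rule})\\[2mm]
$\bcc(\rho)$ \qquad Parameter: $2<\rho\le m/n$.\\
{\tt 1.}\> Split $E$ into $b=\lfloor m/(\rho n)\rfloor$ batches whose sizes differ by at most one\\
{\tt 2.}\> Run $\blocks(F)$ separately on each batch $F$
\end{tabbing}
\hrule
\caption{\label{f:alg}The Block Covering Classifier \bcc\ and its subroutines.}
\end{figure}

\begin{figure}[t]
\[
\underbrace{\mathbf{12}\ \ \mathbf{23}\ \ 31\ \ \mathbf{34}\ \ 41\ \ 42}_{A}\quad
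\underbrace{\mathbf{45}\ \ \mathbf{56}\ \ 64\ \ \mathbf{65}\ \ \mathbf{54}\ \ 46}_{B}\quad
\underbrace{\mathbf{43}\ \ \mathbf{32}\ \ 24\ \ \mathbf{21}\ \ 13\ \ 14}_{C}
\]
\caption{\label{f:example}The trace of a graph with six nodes and nine edges,
with tree edges in bold. Edge $64$ has type $(B,B)$ and is predicted along
$6\to5\to4$, inside $B$. Edges $31$, $41$ and $42$ have type $(A,C)$. If $31$ is
queried, then $42$ is predicted along $4\to3\to1\to2$, using only edges written
in $A$ or $C$.}
\end{figure}

\subsection{Arbitrary query budgets}
The load in Lemma~\ref{l:blocks} grows with $|F|$, while the query bound does
not. Our learner \bcc\ (Block Covering Classifier, see Figure~\ref{f:alg})
therefore spends its budget on splitting $E$ arbitrarily into batches of
$\scO(\rho n)$ edges.

\begin{theorem}\label{t:main}
Let $G=(V,E)$ be any graph and let $2<\rho\le|E|/|V|$. Then $\bcc(\rho)$ puts a
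load of at most $10\rho\sqrt{|V|}$ on every edge, and on any labeling $Y$ it
makes at most
\[
10\,\Delta_2(Y)\,\rho\,\sqrt{|V|}
\]
mistakes. It queries $Q\le 2|E|/\rho$ edges, so that
$\frac{|\scC(G)|}{Q}\ge\frac{\rho-2}{2}$. The algorithm is deterministic and takes
$\scO(|E|)$ time and space.
\end{theorem}

Since $\rho\le\rho^{3/2}$ and $\frac{\rho-2}{2}\ge\frac{\rho-3}{3}$, this gives
both guarantees of \cite[Theorem~9]{cgvz12}, in the same protocol and on the
whole range $3<\rho\le|E|/|V|$.

\begin{remark}
The theorem in \cite{cgvz12} is phrased as a statement about \cccc, and our
simplification comes from changing the learner. For readers who want the
statement for \cccc\ itself, Appendix~\ref{a:cccc} proves it directly. That proof
condenses the original analysis, and Theorem~\ref{t:main} does not depend on it.
\end{remark}

\section{Conclusions}
Cutting one depth-first trace per batch into equal pieces is enough to prove the
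worst-case bound of \cite{cgvz12} for active link classification. For a fixed
graph, the mistake bound becomes inversely proportional to the query budget, and
the cost is constant per edge. We do not know whether an equally simple linear
time learner can reach the logarithmic dependence on $|V|$ offered by greedy
spanners.

\appendix

\section{Proofs}\label{a:proofs}

\begin{proof}[Proof of Lemma~\ref{l:blocks}]
The number of queries is at most
$n-1+\binom k2\le n+\frac12(\sqrt n+1)\sqrt n\le 2n$.

We claim that the circuit of a test edge $(i,j)$ of type $(A,B)$ exists and uses
only edges written in $A$ or $B$. If $A=B$, this is (c) applied to the entries
$(i,j)$ and $(j,i)$. If $A\neq B$, let $(i',j')$ be the queried edge of the same
type. By (b), the components of these two edges both contain the last entry of
$A$, so they coincide. By (c), $\Path_T(i,i')$ is then written in $A$, and
$\Path_T(j',j)$ is written in $B$. This proves the claim.

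By the claim, if an edge $g$ lies on the circuit of a test edge $e$, then some
block contains both $g$ and $e$. By (a), $g$ is written in at most two blocks. So
there are at most $2\lceil 2|F|/k\rceil\le2\bigl\lceil 2|F|/\sqrt n\,\bigr\rceil$
choices for $e$.

The trace, the types, and a $k\times k$ table holding the queried edge of each
type take $\scO(n+|F|)$ time and space. Once the labels are known, one pass down
$T$ computes for each node $i$ the product $\sigma_i$ of the labels between $i$
and its root. Since $\pi_T(i,j)=\sigma_i\sigma_j$, each prediction takes constant
time.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:main}]
Since $\frac{m}{\rho n}\ge1$, the number of batches satisfies
$\frac{m}{2\rho n}\le b\le\frac{m}{\rho n}$. By Lemma~\ref{l:blocks},
$Q\le 2nb\le 2m/\rho$, whence $(m-Q)/Q\ge(\rho-2)/2$. Time and space are
$\scO(nb+m)=\scO(m)$. Each batch has at most $\lceil m/b\rceil\le2\rho n+1$ edges,
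and each circuit stays in one batch. Hence every load is at most
\[
2\left(\frac{2(2\rho n+1)}{\sqrt n}+1\right)
=8\rho\sqrt n+\frac4{\sqrt n}+2\le10\rho\sqrt n~,
\]
using $\rho,n\ge2$. The mistake bound follows from~(\ref{e:load}).
\end{proof}

\section{The bound for the original classifier}\label{a:cccc}
We recall $\cccc(\rho)$, taking $\rho$ to be an integer as its description in
\cite{cgvz12} presupposes. The edges are split into $\lceil m/(\rho n)\rceil$
batches $F$ of size at most $\rho n$. Set $\theta=\sqrt{|F|}$. In each component
of $(V,F)$ the algorithm queries a rooted spanning tree $T$, and repeats the
following round until $T$ is empty. Here $T_w$ is the subtree of the current tree
rooted at $w$, and $D_w$ is the set of non-tree edges of $F$ joining $T_w$ to the
rest of the current tree.
\begin{enumerate}
\item Let $q$ be the first node in postorder with $|D_q|\ge\theta$, or the root
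if there is none. Predict the non-tree edges inside $T_q$ by their tree paths.
\item Sort $D_q$ by the preorder position of the endpoints outside $T_q$, and cut
it into consecutive \textsl{sheaves} of $\rho+1$ to $2\rho+1$ edges. Query one
edge $(i',j')$ per sheaf, and predict the other edges $(i,j)$ of that sheaf
by~(\ref{e:rule}), where $i,i'\in T_q$. Delete $T_q$.
\end{enumerate}
The case $0<|D_q|\le\rho$ is left unspecified in \cite{cgvz12}. We then treat
$D_q$ as one \textsl{short} sheaf, with the already queried edge from $q$ to its
parent in the role of $(i',j')$.

\begin{proposition}[{\cite[Theorem~9]{cgvz12}}]
For $3<\rho\le m/n$, $\cccc(\rho)$ makes at most
$3(2\rho+1)\sqrt{\rho n}\,\Delta_2(Y)$ mistakes, and
$\frac{|\scC(G)|}{Q}\ge\frac{\rho-3}{3}$.
\end{proposition}

\begin{proof}
Counting tree edges and sheaves gives
$Q\le n\bigl(\frac m{\rho n}+1\bigr)+\frac m{\rho+1}\le\frac{3m}\rho$, which is
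the second claim.

Put $s=2\rho+1$. A non-tree edge has load at most $s$, so consider the tree edge
$g$ from a node $w$ to its parent. In a round that does not delete $w$, a circuit
can contain $g$ only within $\Path_T(j',j)$, and then exactly one of $j,j'$ lies
in $T_w$. As $T_w$ is an interval of the preorder, this happens in at most two
sheaves. Each such round uses up at least $\theta$ edges, so there are at most
$|F|/\theta=\theta$ of them, and they contribute at most $2s\theta$ to the load.

Now take the round that deletes $w$, after which $g$ is no longer used. If $w=q$,
only a short sheaf can use $g$. Otherwise $w$ precedes $q$ in postorder, so
$|D_w|<\theta$. A circuit through $g$ uses $g$ once and must cross the boundary
of $T_w$ again, so it contains an edge of $D_w$. In both cases the round
contributes at most $s\theta$. Every load is thus at most
$3s\theta\le3s\sqrt{\rho n}$, and (\ref{e:load}) applies.
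\end{proof}

\end{document}
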